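# Misspecified Time Lags: Generic Mislearning and a Threshold for Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which true states can be mislearned by a Bayesian agent who is wrong about the delay between his actions and their outcomes. Li and Pei (2020) show that, for some open set of true states, a prior containing the truth can make the optimal action arbitrarily rare. We prove that, with at least four actions and eight payoff levels, this holds on an open dense set of full measure, for every error in the lag. For any number of actions, we give an explicit condition under which a three-state prior keeps the agent on a prescribed action. With two actions, generic mislearning fails: if the lags are short relative to the inverse square of the actions' effect, the agent learns the truth from every regular prior. For an agent who ignores the delay, the last two results match up to a constant factor.

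## 1 Introduction

We study an agent who learns the consequences of his actions while holding a wrong belief about when those consequences arrive. He may, for example, credit this quarter's results to this quarter's policy when they were caused by last quarter's. His prior gives positive probability to the true outcome distributions, and every action is informative. We ask when the error about timing can nevertheless keep him away from his optimal action.

Li and Pei (2020) introduced this model. Their Theorem 1 says that for every $\gamma>0$ there is an open set of true states, each admitting a prior under which the optimal action has long-run frequency below $\gamma$. Their proof chooses this set after $\gamma$, near a state in which one action makes some outcome extremely unlikely. A single misattributed observation can then be overwhelming evidence against the truth. This leaves open whether mislearning is confined to such extreme states.

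Theorem 1 shows that it is not. With at least four actions and eight payoff levels, the conclusion of Li and Pei holds on an open dense set of full measure. One set works for all $\gamma$, all discount factors and all pairs of distinct lags. It contains states in which the actions have arbitrarily similar effects, and an error of one period suffices.

Theorem 2 places no restriction on the number of actions or outcomes. It gives an inequality between the lags and the true state under which a three-state prior makes the agent take a prescribed action almost always. It implies the theorem of Li and Pei with an open set that does not depend on $\gamma$. It also covers every true state in which some action is suboptimal, once the error in the lag is large enough.

Theorem 3 is a converse for two actions. Let $\Delta$ be the total variation distance between their outcome distributions. If both lags are at most a small multiple of $\Delta^{-2}$, the agent learns the truth almost surely from every regular prior, however many states it contains. Thus, for an agent who ignores the delay, the critical lag has order $\Delta^{-2}$.

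The main difficulty is that weak effects make beliefs move slowly, so the agent tends to repeat his action and misattributes few outcomes. For Theorem 1 we construct a finite prior under which his optimal choices nevertheless resemble coin tosses. For Theorem 3 we must rule out every construction of this kind. We do so by showing that, with two actions, only contests between two states matter in the long run.

The closest work is Li and Pei (2020), and we know of no later strengthening of their theorem. We borrow their plan of first excluding the true state and then restoring it with a small prior weight. The prior in Theorem 2 adapts theirs, in which one action gives the log likelihood ratio a drift close to zero. Cycles under misspecification go back to Nyarko (1991). Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021) study long-run behavior without lags, and Esponda and Pouzo (2021) study steady states of misspecified Markov decision problems. Also without lags, Li and Oikonomou (2024) prove that a myopic agent's action frequencies converge with two actions but need not with three. They exclude three-way ties among states by a genericity assumption, whereas Theorem 3 has to allow them. We credit the mathematical tools where they are used.

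## 2 Model

We use the model of Li and Pei (2020). In period $t=1,2,\dots$ the agent takes an action $a_t\in A$ and then observes $y_t\in Y$. Both sets are finite, $|A|\ge2$, and the actions before period 1 are fixed.

A *state* $F=(F_a)_{a\in A}$ assigns a distribution on $Y$ to each action, and $\mathcal Y$ is the set of states. The true state is $F^*$, and we write $P_a=F^*_a$. The outcome $y_t$ is drawn from $P_{a_{t-k^*}}$. The agent believes that in state $F$ it is drawn from $F_{a_{t-k'}}$. The lags are nonnegative integers with
$$d=|k^*-k'|\ge1 .$$
We call $a_{t-k^*}$ the *effective* action and $a_{t-k'}$ the *perceived* action of period $t$. The period is *misattributed* if they differ. The agent's prior is $\pi_0$, and $\pi_t$ is his posterior when he chooses $a_t$.

**Regular Prior Belief.** *A prior is regular if its support is finite and contains $F^*$, each $F_a$ has full support for $F$ in the support, and $F_a\ne F'_a$ for every action $a$ and all distinct $F,F'$ in the support.*

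The payoff is a nonconstant function $v:Y\to[0,1]$. Let $u_F(a)=\sum_yv(y)F_a(y)$. We assume that each $P_a$ has full support and that $u_{F^*}$ has a unique maximizer $a^*$. The discount factor satisfies $\delta\in(0,1)$ or $(\delta,k')=(0,0)$. The agent believes that his choices from period $t$ on affect payoffs only from period $t+k'$ on. A strategy is therefore *optimal* if, at every history, it maximizes his subjective expectation of $\sum_{i\ge0}\delta^iu_F(a_{t+i})$.

We write $\|P-Q\|$ for total variation distance and $D(P\|Q)$ for Kullback–Leibler divergence.

## 3 Results

**Definition.** *A set $B\subset A$ is a trap if for every $\gamma>0$ there is a regular prior such that, under every optimal strategy, with probability at least $1-\gamma$,*
$$\pi_t(F^*)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\#\{s\le t:a_s\notin B\}\le\gamma .$$

Suppose some trap excludes $a^*$. By Fatou's lemma, every $\gamma>0$ then admits a regular prior with
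$$\limsup_{t\to\infty}\mathbb E\Big[\frac1t\sum_{s\le t}\mathbf 1\{a_s=a^*\}\Big]<\gamma\quad\text{under every optimal strategy.}\tag{3.1}$$
This is the conclusion of Theorem 1 of Li and Pei. Our main result obtains it for almost every true state.

**Theorem 1.** *Suppose $|A|\ge4$ and $Y$ can be partitioned into four sets on each of which $v$ is nonconstant. There is an open dense set $\mathcal Y^o\subset\mathcal Y$ of full Lebesgue measure, depending only on $(A,Y,v)$, with the following property. For every $F^*\in\mathcal Y^o$, all $k^*\ne k'$ and every permitted $\delta$, every two-element subset of $A$ is a trap. In particular, (3.1) can be achieved for every $\gamma>0$.*

The hypothesis on $Y$ holds whenever $v$ takes at least eight values. The trap may consist of the two worst actions.

The proof is in Appendix B. To see the idea, suppose the agent chose between $b$ and $b'$ by tossing a coin. His perceived action would be independent of his effective action. Outcomes would have distribution $G=(P_b+P_{b'})/2$ under either perceived action. A state predicting $G$ for both would then gain log likelihood on the truth at the rate
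$$\tfrac12\big[D(G\|P_b)+D(G\|P_{b'})\big]>0 .\tag{3.2}$$
We build a prior near $G$ under which optimal choices have these statistics. Its posterior depends on a point of $\mathbb Z^2$ and on one slowly moving real number. The prior weights encode a rapidly varying pattern of preferences between $b$ and $b'$ on a large finite part of $\mathbb Z^2$. Two other actions, taken rarely, keep the point in that region most of the time.

This prior may have many states. The next result needs only three.

**Theorem 2.** *For every $\rho>0$ there is $C_\rho$ with the following property. Let $b,e$ be actions with $\min_yP_b(y)\ge\rho$, and let $\Delta=\|P_b-P_e\|$. If*
$$|k^*-k'|\;D(P_b\|P_e)\ \ge\ C_\rho\big(1+\min\{k^*,k'\}\,\Delta^2\big),\tag{3.3}$$
*then $\{b\}$ is a trap for every permitted $\delta$, and the priors can be taken to have three states.*

The proof is in Appendix C. For any given lags, (3.3) holds with $b\ne a^*$ when $P_b$ is near uniform and $P_e$ is near a point mass on a best outcome. This recovers the theorem of Li and Pei, with one open set for all $\gamma$ and $\delta$. By Pinsker's inequality, (3.3) also holds whenever
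$$d\ge C_\rho\big(\min\{k^*,k'\}+\Delta^{-2}\big).$$
So at every true state, a large enough error in the lag makes the worst action a trap.

**Theorem 3.** *For every $\rho>0$ and $\delta\in[0,1)$ there is $c_{\rho,\delta}>0$ with the following property. Let $A=\{0,1\}$, let $P_a(y)\ge\rho$ for all $a,y$, and let $\Delta=\|P_0-P_1\|$. If*
$$\max\{k^*,k'\}\,\Delta^2\le c_{\rho,\delta},$$
*then under every regular prior and every optimal strategy, almost surely $\pi_t(F^*)\to1$ and $a_t=a^*$ for all large $t$.*

The proof is in Appendix D. The constant does not depend on the prior. Hence, for any lags, (3.1) fails on a nonempty open set of states, and Theorem 1 does not extend to two actions.

**Corollary.** *Suppose there are two actions, $P_a(y)\ge\rho$ for all $a,y$, and one of the lags is zero. If $d\Delta^2\ge C_\rho$, the suboptimal action is a trap. If $d\Delta^2\le c_{\rho,\delta}$, the agent learns the truth from every regular prior.*

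**Illustrative Example.** The following heuristic explains the order $\Delta^{-2}$. Let $k'=0$, and let the success probability be $1/2$ under $b$ and $1/2+\Delta$ under $a^*$. The agent hesitates between two states that predict success rates close to $1/2$, of which the more pessimistic slightly favors $a^*$.

His log likelihood ratio is nearly a fair random walk, so a spell of $a^*$ reaches age $i$ with probability of order $i^{-1/2}$. The first $k^*$ periods of a spell are misattributed, and they contribute about $\sqrt{k^*}$ to its expected length. The extra successes then end the spell, which adds about $1/\Delta$ correctly attributed periods. The two contributions are comparable when $k^*$ has order $\Delta^{-2}$.

## 4 Discussions

**Priors.** As in Li and Pei (2020), the priors in Theorems 1 and 2 are tailored to the environment and put little weight on the truth. Genericity in Theorem 1 refers to true states, not to priors.

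**Remaining cases.** We do not know whether generic mislearning holds with three actions, or with fewer outcomes than Theorem 1 requires. With two actions, the Corollary determines the order of the threshold but not its constant. Theorems 2 and 3 also leave a gap when both lags are long and close to each other.

## Appendix A. Tools

Probabilities refer to the true law unless stated otherwise. We write $\mathbb E_t$ for expectation given the history before period $t$ and $a_t$.

In Appendices A–C, $Z_t=o(t)$ means that for every $\varepsilon>0$,
$$\Pr(|Z_t|>\varepsilon t\text{ for some }t\ge T)\to0\quad\text{as }T\to\infty,$$
*uniformly over the strategies considered*. By the Azuma–Hoeffding inequality and a union bound, martingales with bounded increments and their running maxima are $o(t)$. In particular, if the $W_s$ are bounded and each is determined within a fixed number of periods after $s$, then $\sum_{s\le t}(W_s-\mathbb E_sW_s)=o(t)$.

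Let $\mu$ be a distribution on finitely many states other than $F^*$, such that adding $F^*$ to its support gives a regular prior. Let $\mu_t$ be its posterior, and fix $\iota>0$. Call a strategy *admissible* if every action $a$ it may choose in period $t$ satisfies, for all $a'$,
$$\sum_F\mu_t(F)\,[u_F(a')-u_F(a)]\le\frac{1}{1-\delta}\max_{F\in\operatorname{supp}\mu}\Big\{\operatorname{osc}(u_F)\,\|F_a-F_{a'}\|\Big\}+\iota^3 ,\tag{A.1}$$
where $\operatorname{osc}(u)=\max u-\min u$.

**Lemma A.1.** *Suppose there are $F\in\operatorname{supp}\mu$, $c>0$ and $\beta\ge0$ such that, over admissible strategies,*
$$R_t:=\sum_{s\le t}\log\frac{P_{a_{s-k'}}(y_s)}{F_{a_{s-k'}}(y_s)}\le-ct+o(t),\qquad\#\{s\le t:a_s\notin B\}\le\beta t+o(t).$$
*Fix $\gamma>0$, and let $\pi_0$ put a sufficiently small weight $\lambda>0$ on $F^*$ and weight $1-\lambda$ on $\mu$. Then under every optimal strategy, with probability at least $1-\gamma$, $\pi_t(F^*)\to0$ and the actions outside $B$ have upper frequency at most $\beta$.*

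*Proof.* Suppose an optimal strategy chooses $a$. The agent could choose $a'$ and then continue as if he had chosen $a$. In his model this changes the conditional distribution of one outcome. So in each state $F'$, it changes the law of his later actions by at most $\|F'_a-F'_{a'}\|$ in total variation. Optimality gives
$$\sum_{F'}\pi_t(F')[u_{F'}(a')-u_{F'}(a)]\le\frac1{1-\delta}\sum_{F'}\pi_t(F')\operatorname{osc}(u_{F'})\|F'_a-F'_{a'}\| .$$
Thus (A.1) holds while the posterior odds on $F^*$ are at most $\iota^3(1-\delta)/2$.

Modify the strategy to play myopically against $\mu_t$ once the odds exceed this level. The modified strategy is admissible. Since $R_t$ has bounded increments, there is $M$, independent of $\lambda$ and of the strategy, with $\Pr(\sup_tR_t\le M)\ge1-\gamma$. The odds in period $t$ are at most $\lambda e^{R_{t-1}}/((1-\lambda)\mu(F))$. For small $\lambda$, the modification is therefore never used on this event. Both conclusions hold almost surely under the modified strategy. ∎

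We use the following case of Bertini's theorem (Lazarsfeld 2004, Theorem 3.3.1; see also Khovanskii 2016). *Fix a finite set of exponents in $\mathbb Z^2$ that is not contained in a line. A Laurent polynomial with these exponents is irreducible over $\mathbb C$, unless its coefficients lie in a certain proper algebraic set.*

Write $x=(x^{(1)},x^{(2)})\in\mathbb Z^2$ and $w^x=w_1^{x^{(1)}}w_2^{x^{(2)}}$. We call $x^{(1)}$ the *column* of $x$.

**Lemma A.2.** *Let $\mathcal L(w)=\sum_{j=1}^4r_jw^{n_j}-1$ be irreducible, with $r_j>0$ and infinitely many zeros in $(0,\infty)^2$. Suppose the largest first coordinate of the $n_j$ is positive and is attained by exactly two of them, whose second coordinates have different parities.*

*Let $\mathcal B\subset\mathbb Z^2$ be finite, let $m:\mathcal B\to(0,\infty)$, and let $\chi:\mathbb Z\to\{\pm1\}$. Then there is a finitely supported signed measure $\nu$ on those zeros such that $\varphi(x)=\int w^x\,d\nu(w)$ satisfies, for $x,x'\in\mathcal B$,*
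$$\operatorname{sign}\varphi(x)=\chi(x^{(1)})(-1)^{x^{(2)}},\qquad\frac{|\varphi(x)|}{m(x)}>\frac{|\varphi(x')|}{m(x')}\ \text{ whenever }x^{(1)}>x'^{(1)} .$$

*Proof.* We first construct a function $\varphi$ on $\mathbb Z^2$ that has these two properties and satisfies
$$\sum_jr_j\varphi(x+n_j)=\varphi(x)\quad\text{for all }x.\tag{A.2}$$
Extending a solution one line at a time is a familiar device for discrete harmonic functions; see, for example, Buhovsky et al. (2022).

Label the two distinguished exponents $n_1,n_2$. Set $\varphi=0$ on all columns to the left of $\mathcal B$, and proceed to the right. Given the earlier columns, (A.2) prescribes $r_1\varphi(x+n_1)+r_2\varphi(x+n_2)$ along the next column. This two-term recurrence has a solution. Its homogeneous version is solved by $(-\lambda)^{x^{(2)}}$, where $\lambda>0$ and $\lambda^{n_1^{(2)}-n_2^{(2)}}=r_2/r_1$. Adding a large multiple of this solution, with the sign given by $\chi$, secures both properties on that column.

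Suppose $\varphi|_{\mathcal B}$ were not a linear combination of the vectors $(w^x)_{x\in\mathcal B}$, with $w$ a positive zero of $\mathcal L$. Then some $p(w)=\sum_{x\in\mathcal B}c_xw^x$ would vanish at all these zeros while $\sum_xc_x\varphi(x)\ne0$. Since $\mathcal L$ is irreducible and shares infinitely many zeros with $p$, Bézout's theorem shows that $\mathcal L$ divides $p$. Then (A.2) gives $\sum_xc_x\varphi(x)=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

Let $Y_1,\dots,Y_4$ be the partition. Let $\mathcal Y^o$ consist of the states with full support and a unique optimal action such that:

1. for any four distinct actions, the $4\times4$ matrix $(F_a(Y_j))$ is nonsingular;
2. no two actions induce the same conditional distribution on $Y_1$.

This set is open, and its complement lies in the zero set of a polynomial that is not identically zero on $\mathcal Y$. So it is dense and has full measure.

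Fix $F^*\in\mathcal Y^o$ and distinct actions $b,b',e,e'$. We show that $\{b,b'\}$ is a trap. Let $G=(P_b+P_{b'})/2$. Put $\operatorname{sg}(b)=1$, $\operatorname{sg}(b')=-1$, and $\operatorname{sg}(a)=0$ otherwise. By condition 2, there is a function $\zeta$ supported on $Y_1$ with mean $-1$ under $P_b$ and mean $1$ under $P_{b'}$. For each $j$, choose $\nu_j:Y_j\to\mathbb R$ with $\sum_y\nu_j(y)=0$ and $\sum_y\nu_j(y)v(y)=1$.

We choose parameters $\varepsilon,\varepsilon',\kappa,\eta,1/N,\iota$ in this order, each sufficiently small given the earlier ones. An $N$-periodic sequence $\chi:\mathbb Z\to\{\pm1\}$ and the prior weights are chosen after $N$ and before $\iota$. Constants in $O(\varepsilon)$ depend only on $F^*$. Other constants may also depend on $v$, $\delta$, the lags and $\kappa$, but not on $\eta,N,\chi,\iota$.

### Step 1: The prior

Take a basis $m_e,m_{e'}$ of $\mathbb R^2$ and put $m_b=m_{b'}=-\kappa(m_e+m_{e'})/(1-2\kappa)$. By condition 1, there are $\xi_1,\dots,\xi_4\in\mathbb R^2$ with
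$$\sum_jP_a(Y_j)\,\xi_j=m_a\qquad\text{for }a\in\{b,b',e,e'\}.$$
Let $g_j=(1-2\kappa)G(Y_j)+\kappa P_e(Y_j)+\kappa P_{e'}(Y_j)$. Then $\sum_jg_j\xi_j=0$, and $\Sigma=\sum_jg_j\xi_j\xi_j^{\top}$ is positive definite. So the origin is interior to the convex hull of the $\xi_j$. Rotate the plane so that this polygon has a vertical edge on its right.

Choose $n_j\in\mathbb Z^2$ with $n_j/N^2=\xi_j+O(1/N)$ and
$$n_j^{(1)}\equiv1\pmod N,\tag{B.1}$$
satisfying the hypotheses on exponents in Lemma A.2. The vertical edge makes this possible. By Bertini's theorem, choose $r_j=g_j/(1+\eta^2)+O(1/N)$ so that $\mathcal L$ is irreducible. Define
$$q_j(\theta)=r_je^{\theta\cdot n_j/N^2},\qquad\Theta=\Big\{\theta\in\mathbb R^2:\sum_jq_j(\theta)=1\Big\}.$$
By Taylor expansion, $\Theta$ is a closed convex curve around the origin, on which
$$c\eta\le|\theta|\le C\eta,\qquad q_j(\theta)=g_j(1+\theta\cdot\xi_j)+O(\eta^2).$$

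Let $\mu^0$ put mass one on each of the four points where $\Theta$ meets the axes. For some constant $c_0>0$,
$$m(x):=\int e^{\theta\cdot x/N^2}d\mu^0(\theta)\ge e^{c_0\eta|x|/N^2}.$$
Let $\mathcal B=\{x\in\mathbb Z^2:c_0\eta|x|/N^2\le2\log5\}$. Apply Lemma A.2, identifying $\theta$ with $(e^{\theta_1/N^2},e^{\theta_2/N^2})$. Let $\nu^\pm$ be the positive and negative parts of the resulting measure, and put $\mu^\pm=\mu^0+\lambda\nu^\pm$. As $\lambda\to0$,
$$\Lambda(x):=\log\frac{\int e^{\theta\cdot x/N^2}d\mu^+}{\int e^{\theta\cdot x/N^2}d\mu^-}=\lambda\frac{\varphi(x)}{m(x)}+O(\lambda^2)\qquad\text{on }\mathcal B .$$
(The constant in this expansion may depend on $\nu$ and $\mathcal B$.) Fix $\lambda$ so small that $\mu^\pm$ each have mass at most 5 and, for some $\omega>0$, the following hold on $\mathcal B$:
$$\operatorname{sign}\Lambda(x)=\chi(x^{(1)})(-1)^{x^{(2)}},\qquad|\Lambda(x)|>2\omega,\qquad|\Lambda(x)|>|\Lambda(x')|+2\omega\ \text{ if }x^{(1)}>x'^{(1)}.\tag{B.2}$$

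Put $h_j(a)=-\xi_j^\top\Sigma^{-1}m_a$ for $a\in\{b,b',e,e'\}$, and $h_j(a)=-1$ for other actions. The distribution $\mu$ gives weight proportional to $\mu^\pm(\theta)$ to the state
$$F^{\theta,\pm}_a(y)=q_j(\theta)\Big[G(y\mid Y_j)\big(1\pm\iota\zeta(y)\big)+\big(\iota h_j(a)\pm\iota^2\operatorname{sg}(a)\big)\nu_j(y)\Big],\qquad y\in Y_j .$$
For small $\iota$, the bracket is a full-support distribution on $Y_j$.

We check regularity. Different values of $\theta$ give different vectors $q(\theta)$, and the two signs give different brackets. For $a\in\{b,b',e,e'\}$, condition 1 gives $g\ne(P_a(Y_j))_j$, so $F_a^{\theta,\pm}\ne P_a$ for small $\eta$. For any other action, $F_a^{\theta,\pm}$ is a nonconstant polynomial in $\iota$, so it suffices to avoid finitely many values of $\iota$.

Let $x_t=\sum_{s<t}n_{j(y_s)}$, where $j(y)$ indexes the set containing $y$. Let $z_t$ be the sum over $s<t$ of the log ratio of the $+$ bracket to the $-$ bracket, evaluated at $(a_{s-k'},y_s)$. Then
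$$\mu_t(F^{\theta,\pm})\propto\mu^\pm(\theta)\,e^{\theta\cdot x_t/N^2\pm z_t/2},\qquad z_{t+1}-z_t=2\iota\big(\zeta(y_t)+O(\iota)\big).\tag{B.3}$$
The posterior log odds of $+$ against $-$ are $z_t+\Lambda(x_t)$. Let $\bar\theta_t$ be the posterior mean of $\theta$.

Up to a term independent of $a$, the payoff of $a$ in state $F^{\theta,\pm}$ is
$$\iota\sum_jq_j(\theta)h_j(a)\pm\iota^2\operatorname{sg}(a).$$
The sum equals $-\theta\cdot m_a+O(\eta^2)$ for our four actions and $-1$ for the others. The right side of (A.1) is $O(\iota^2)$, and it is $O(\iota^3)$ for the pair $b,b'$. Admissible strategies therefore use only our four actions, and satisfy
$$\bar\theta_t\cdot m_{a_t}\le\min_a\bar\theta_t\cdot m_a+C\eta^2\le-c|\bar\theta_t|+C\eta^2,\qquad\operatorname{sg}(a_t)\big(z_t+\Lambda(x_t)\big)\ge-C\iota .\tag{B.4}$$
Here we used that the origin is interior to the triangle with vertices $m_b,m_e,m_{e'}$.

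### Step 2: The point $x_t$ is usually in $\mathcal B$

We use the potential from the analysis of multiplicative weights (Freund and Schapire 1999):
$$\Psi(x,z)=\log\sum_\pm e^{\pm z/2}\int e^{\theta\cdot x/N^2}d\mu^\pm(\theta)\ \ge\ c_0\eta|x|/N^2 .$$
By (B.3), the conditional mean increment of $\Psi(x_t,z_t)$ is at most $\bar\theta_t\cdot m_{a_{t-k^*}}+C\eta^2$ for $t>k^*$. In one period the posterior weights change by factors $1+O(\eta)$, so $\bar\theta_t-\bar\theta_{t-k^*}=O(\eta^2)$. Applying (B.4) in period $t-k^*$ and summing gives
$$\sum_{s\le t}|\bar\theta_s|+\eta|x_{t+1}|/N^2\le C\eta^2t+o(t).\tag{B.5}$$

The function $\Psi$ is convex in $x$, with gradient $\bar\theta_t/N^2$ at $(x_t,z_t)$. Hence
$$\bar\theta_t\cdot x_t/N^2\ge\Psi(x_t,z_t)-\Psi(0,z_t)\ge c_0\eta|x_t|/N^2-\log5 .$$
So $|\bar\theta_t|\ge c_0\eta/2$ when $x_t\notin\mathcal B$. By (B.5), this happens in at most $C\eta t+o(t)$ of the first $t$ periods.

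Also $x_{t+1}/N^2=\sum_{s\le t}m_{a_s}+O(t/N)+o(t)$, so $|\sum_{s\le t}m_{a_s}|\le C\eta t+o(t)$. Reading this in the basis $m_e,m_{e'}$ shows that each of $e,e'$ is used at most $2\kappa t+o(t)$ times.

Call period $s$ *irregular* if $x_s\notin\mathcal B$ or $a_s\in\{e,e'\}$. We have shown that
$$\#\{s\le t:s\text{ is irregular}\}\le5\kappa t+o(t).\tag{B.6}$$

### Step 3: The choice of $\chi$

This step uses the $n_j$ but not the prior. Generate each $y_t$ as a function of the effective action and an independent uniform variable $U_t$. Divide time into *cycles* of $N$ periods. By (B.1), $x_t^{(1)}\equiv t-1\pmod N$.

A *script* for a cycle consists of:

- the $k^*$ actions preceding the cycle;
- two signs $\sigma_0,\sigma_1$;
- an integer $T$ with $|T|\le N\max_j|n_j|$;
- at most $\varepsilon'N$ *prescribed* periods, with an action for each.

A script, the sequence $\chi$ and the cycle's uniform variables determine a play, recursively for $i=0,\dots,N-1$. Let $\tilde x_i$ be the displacement of $x$ in the first $i$ periods, and put
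$$S_i=\sigma_0\,\chi(i)\,(-1)^{\tilde x_i^{(2)}}.$$
In a period that is not prescribed, the action is the element of $\{b,b'\}$ with sign $S_i$ if $\tilde x_i^{(1)}>T$, and with sign $\sigma_1$ otherwise.

Call the cycle's uniform variables *typical* if, for every script,
$$\Big|\sum_{i<N}S_i\Big|\le\varepsilon N\qquad\text{and}\qquad\Big|\sum_{i<N-d}S_iS_{i+d}\Big|\le\varepsilon N .\tag{B.7}$$

Take $\chi(0),\dots,\chi(N-1)$ to be independent fair signs, and fix a script and the uniform variables. Since $\tilde x_i$ depends only on the earlier values of $\chi$, the $S_i$ are independent fair signs. So are the products $S_iS_{i+d}$. By Hoeffding's inequality, (B.7) fails with probability at most $4e^{-\varepsilon^2N/2}$.

For small $\varepsilon'$ and large $N$, there are at most $e^{\varepsilon^2N/4}$ scripts. A union bound and Fubini's theorem give a deterministic $\chi$ for which the uniform variables are typical with probability at least $1-\varepsilon$. Fix this $\chi$.

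### Step 4: The agent follows the pattern

Take $\iota$ so small that $z_t$ moves by less than $\omega/2$ within a cycle and $C\iota<\omega/2$ in (B.4). Let $z^\circ$ be the value of $z_t$ at the start of a cycle, and write $S(t)=\chi(x_t^{(1)})(-1)^{x_t^{(2)}}$.

Call *critical* the rightmost column that contains a point of $\mathcal B$ with $|\Lambda|\le|z^\circ|+\omega$. If there is none, regard every column as lying to its right. By (B.2) and (B.4), in a period of the cycle that is not irregular:

- to the right of the critical column, $\operatorname{sg}(a_t)=S(t)$;
- to its left, $|\Lambda(x_t)|<|z^\circ|-\omega$, so $|z^\circ|>\omega$ and $\operatorname{sg}(a_t)=\operatorname{sign}z^\circ$.

By (B.1), the critical column is visited at most once in the cycle. Hence a cycle with at most $\varepsilon'N/2$ irregular periods follows a script, whose $S_i$ are the values $S(t)$. Its prescribed periods are the irregular ones and that visit. Call such a cycle *good* if its uniform variables are typical. By (B.6), with $\kappa\le\varepsilon\varepsilon'/10$, the other cycles occupy at most $2\varepsilon t+o(t)$ of the first $t$ periods.

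Let $\psi(z)=\max\{-1,\min\{1,z/\omega\}\}$ and $H(z)=\int_0^z\psi\ge0$. By (B.3), for small $\iota$ the increment of $H(z_t)/(2\iota)$ over a cycle is at most
$$\psi(z^\circ)\sum_{s\in\text{cycle}}\zeta(y_s)+\varepsilon N .$$
When the effective action is $b$ or $b'$, we have $\mathbb E_s\zeta(y_s)=-\operatorname{sg}(a_{s-k^*})$. Sum over cycles, using $H\ge0$, (B.6) and $k^*\le\varepsilon N$. This gives
$$\sum_{\text{cycles up to }t}\psi(z^\circ)\sum_{s\in\text{cycle}}\operatorname{sg}(a_s)\le O(\varepsilon)t+o(t).\tag{B.8}$$
In the periods of a good cycle that are not prescribed, the two cases above show that
$$\psi(z^\circ)\big(\operatorname{sg}(a_s)-S(s)\big)=2\cdot\mathbf 1\{\operatorname{sg}(a_s)\ne S(s)\}.$$
By (B.7) and (B.8), it follows that $\operatorname{sg}(a_s)=S(s)$ in all but $O(\varepsilon)t+o(t)$ of the first $t$ periods.

### Step 5: The truth is rejected

By Step 4 and (B.7), both $\sum_{s\le t}\operatorname{sg}(a_s)$ and $\sum_{s\le t}\operatorname{sg}(a_s)\operatorname{sg}(a_{s+d})$ are $O(\varepsilon)t+o(t)$. Hence each of the four pairs in $\{b,b'\}^2$ occurs as (perceived, effective) in $(1/4+O(\varepsilon))t+o(t)$ periods.

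Every $F\in\operatorname{supp}\mu$ has $\log(F_a(y)/G(y))=O(\varepsilon)$. Thus
$$R_t=-\tfrac12\big[D(G\|P_b)+D(G\|P_{b'})\big]t+O(\varepsilon)t+o(t).$$
For small $\varepsilon$, Lemma A.1 applies with $B=\{b,b'\}$ and $\beta=5\kappa$, which is arbitrarily small. ∎

## Appendix C. Proof of Theorem 2

Write $P=P_b$, $Q=P_e$ and $k=k^*$. Let $E=\{y:Q(y)>P(y)\}$ and $p=P(E)\in[\rho,1-\rho]$, so that $Q(E)=p+\Delta$. We take $\beta>0$ small given the true state and the lags, and then $\iota$ small given $\beta$.

### Step 1: The prior

Let $p^-=p+0.6\beta\Delta$ and $p^+=p+0.9\beta\Delta$. Obtain $P^\pm$ by rescaling $P$ on $E$ and on its complement so that $P^\pm(E)=p^\pm$. Choose $\nu:Y\to\mathbb R$ with $\sum_y\nu(y)=0$ and $\sum_y\nu(y)v(y)=1$. Let $\mu$ be uniform on the two states
$$F_b^\pm=P^\pm\pm\iota\nu,\qquad F_e^\pm=P^\pm\mp\iota\nu,\qquad F_a^\pm=P^\pm-2\iota\nu\quad(a\ne b,e).$$
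Regularity holds for all sufficiently small $\iota>0$. Put
$$x_t=\frac1\lambda\log\frac{\mu_t(F^+)}{\mu_t(F^-)}-\frac12,\qquad\lambda=\log\frac{p^+(1-p^-)}{p^-(1-p^+)} .$$
We have $\lambda^{-1}\log(P^+/P^-)=\mathbf 1_E-g$ for some $g\in(p^-,p^+)$. So for small $\iota$,
$$X_t:=x_{t+1}-x_t=\mathbf 1\{y_t\in E\}-p-r_t,\qquad r_t\in[\beta\Delta/2,\ \beta\Delta],\qquad|X_t|\le1 .$$
The right side of (A.1) is $O(\iota^2)$. Admissible strategies therefore use only $b$ and $e$. They take $b$ when $x_t>0$ and $e$ when $x_t<-1$.

Let $I_t=\mathbf 1\{a_t=e\}$ and $N_t=\sum_{s\le t}I_s$. We ignore the first $k$ periods, which contribute $O(1)$. The drift of $x_t$ is negative when $x_t>k$ and positive when $x_t<-k-1$. Considering the last visit to $[-k-1,k]$ shows that $x_t=o(t)$. Since $x_{t+1}=\Delta N_t-\sum_{s\le t}r_s+o(t)$, we obtain
$$\beta t/2-o(t)\le N_t\le\beta t+o(t).\tag{C.1}$$

### Step 2: Most uses of $e$ are not repeated at long lags

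**Claim C.1.** *If $2k\beta\le1$, then for every $H>0$,*
$$\#\{s\le t:x_s\le-H-2\}\le\Big(\beta+\frac1{2\Delta H}+\frac{2k}{H^2}\Big)N_t+o(t).$$

*Proof.* Let $w_s=(-x_s-2)^+$. If $w_s>0$ or $w_{s+1}>0$, then $I_s=1$. The increment of $\int_0^{w_s}\min\{u/H,1\}\,du$ is therefore at most $-\min\{w_s/H,1\}X_s+I_s/(2H)$. Also $\mathbb E_sX_s\ge\Delta(I_{s-k}-\beta)$. Summing gives
$$\#\{s\le t:w_s\ge H,\ I_{s-k}=1\}\le\Big(\beta+\frac1{2\Delta H}\Big)N_t+o(t).$$

If $I_{s-k}=0$, then $w_{s-k}=0$. In that case
$$w_s^2\le\sum_{i=s-k}^{s-1}(I_i-2w_iX_i),$$
and each $w_i$ in the sum is at most $k$. Each term has conditional mean at most $2I_i$, and each index $i$ occurs for at most $k$ values of $s$. So the sum of $w_s^2$ over $s\le t$ with $w_{s-k}=0$ is at most $2kN_t+o(t)$. This gives the remaining term. ∎

**Claim C.2.** *For every $\theta>0$ there is $C_1=C_1(\theta,\rho)\ge1$ with the following property. Suppose the integer $\ell$ satisfies either*

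*(a) $\ell\ge C_1(k+\Delta^{-2})$, or*

*(b) $\ell\le k$ and $\ell\ge C_1(k-\ell+\Delta^{-2})$.*

*Then, for all small $\beta$, $\ \sum_{s\le t}I_sI_{s+\ell}\le\theta N_t+o(t)$.*

*Proof.* Take $\beta\ell\le1$. Generate the outcomes so that $y_s\in E$ exactly when $U_s\le p+\Delta I_{s-k}$, with $U_s$ independent and uniform.

*Case (a).* Fix an integer $n$. Put $H=\sqrt{\ell/n}$ and $s_i=s+\ell-i\lfloor\ell/n\rfloor$ for $1\le i\le n$. If $I_{s+\ell}=1$ and every $x_{s_i}$ exceeds $-H-2$, then
$$\sum_{j=s_i}^{s+\ell-1}\big(\mathbf 1\{U_j\le p\}-p\big)\le H+3\qquad\text{for all }i\le n .$$
This event is independent of the history through $a_s$. As $\ell\to\infty$, its probability tends to the probability that a Gaussian random walk with step variance $p(1-p)$ stays below 1 for $n$ steps. The convergence is uniform in $p\in[\rho,1-\rho]$.

Choose $n=n(\theta,\rho)$ so that this limit is below $\theta/3$. For large $C_1$, these periods $s$ contribute at most $\theta N_t/2+o(t)$. By Claim C.1, the other periods number at most
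$$n\Big(\beta+\frac{\sqrt n}{2\Delta\sqrt\ell}+\frac{2kn}{\ell}\Big)N_t+o(t).$$
This is at most $\theta N_t/2+o(t)$ for large $C_1$ and small $\beta$.

*Case (b).* Here $k\le2\ell$. At time $s$, the effective actions of the next $\ell$ periods are already fixed, so their outcomes are conditionally independent. Let $J_s=\sum_{i=s-k}^{s+\ell-k-1}I_i$ count those with effective action $e$. Put $H=L\sqrt\ell$, where $L\ge3$. Call $s$ *sparse* if $I_s=1$ and $\Delta J_s\le3H$.

Suppose $\Delta J_s>3H$ and $x_s>-H-2$. Then $x_{s+\ell}$ exceeds $H$ plus a centered sum of variance at most $\ell$, so $\mathbb E_sI_{s+\ell}\le L^{-2}$. By Claim C.1, the periods that are not sparse contribute at most
$$\Big(\beta+\frac1{2L}+\frac5{L^2}\Big)N_t+o(t).$$
Fix $L=L(\theta)$ so that this is at most $\theta N_t/2+o(t)$ for small $\beta$.

It remains to count sparse periods. Let $s$ be sparse. For large $C_1$ we have $J_s\le\ell/4$. For $s+\ell/2\le i\le s+\ell$, the value $x_i$ is at most $3H$ plus a centered sum of independent Bernoulli variables with variance at least $\rho\ell/8$. By the Berry–Esseen theorem, $x_i<-1$ with probability bounded below in terms of $L$ and $\rho$, once $C_1$ is large. So the expected number of uses of $e$ in $(s,s+\ell]$ is at least $c\ell$, where $c=c(L,\rho)>0$.

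Divide time into blocks of length $\ell$, and apply this to the first sparse period of each block. Each period lies in at most two of the resulting intervals. Hence at most $2N_t/(c\ell)+o(t)$ blocks contain a sparse period.

Now let $s$ be the last sparse period of a block. The sum $J_s$ counts every use of $e$ in that block before period $s-(k-\ell)$. So the block has at most $3H/\Delta+k-\ell+1$ sparse periods. In total, the sparse periods number at most
$$\frac2c\Big(\frac{3L}{\Delta\sqrt\ell}+\frac{k-\ell+1}{\ell}\Big)N_t+o(t),$$
which is at most $\theta N_t/2+o(t)$ for large $C_1$. ∎

### Step 3: The truth is rejected

Let $M_t(\ell)=\sum_{s\le t}I_s(1-I_{s+\ell})$. Up to $O(1)$, $M_t(d)$ counts the periods with perceived action $e$ and effective action $b$.

We take $F=F^+$ in Lemma A.1 and split $\log(P_a/F_a^+)$ as $\log(P_a/P)+\log(P/P^+)+O(\iota)$. By (C.1), the event $E$ has frequency $p+O(\beta)$, so the second term sums to $O(\beta^2)t+o(t)$. With $\iota\le\beta^2$,
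$$R_t=\big(N_t-M_t(d)\big)D(Q\|P)-M_t(d)\,D(P\|Q)+O(\beta^2)t+o(t).\tag{C.2}$$
Pinsker's inequality gives $D(P\|Q)\ge2\Delta^2$. Also
$$D(Q\|P)\le\sum_y\frac{(Q(y)-P(y))^2}{P(y)}\le\frac{2\Delta^2}\rho .\tag{C.3}$$
Use Claim C.2 with $\theta=\rho/4$, and put $T=\min\{k^*,k'\}+\Delta^{-2}$.

Suppose first that $d\ge C_1T$. The claim applies with $\ell=d$, by (a) if $k'>k^*$ and by (b) if $k'<k^*$. The first two terms of (C.2) then total at most $-\Delta^2N_t+o(t)$.

Otherwise, let $n$ be the least integer with $nd\ge C_1(k+\Delta^{-2})$. Since $k\le\min\{k^*,k'\}+d$, we have $nd\le C_2T$ with $C_2=C_1^2+2C_1$. A change from $e$ to $b$ at lag $nd$ requires such a change at one of $n$ intermediate steps of length $d$. So, by (a),
$$nM_t(d)\ge M_t(nd)-O(1)\ge N_t/2-o(t).$$
Condition (3.3) says that $d\,D(P\|Q)\ge C_\rho\Delta^2T$. The first two terms of (C.2) therefore total at most
$$\Big(\frac2\rho-\frac{C_\rho}{2C_2}\Big)\Delta^2N_t+o(t).$$
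For large $C_\rho$, this is again at most $-\Delta^2N_t+o(t)$.

In both cases, (C.1) gives $R_t\le-(\beta\Delta^2/2-O(\beta^2))t+o(t)$. Lemma A.1 applies with $B=\{b\}$ and arbitrarily small $\beta$. ∎

## Appendix D. Proof of Theorem 3

Fix a regular prior and an optimal strategy, and let $K=\max\{k^*,k'\}\ge d$. In this appendix, $C$ depends only on $\rho$ and $\delta$, while constants in $O(\cdot)$ may depend on the prior and the lags. Limits are almost sure. By the choice of $c_{\rho,\delta}$, we may assume that $C\sqrt K\Delta$ is small.

The *profile* of an interval of periods is $z=(\alpha_0,\alpha_1,s)$. Here $\alpha_a$ is the fraction of its periods with perceived action $a$, and $2s$ is the fraction that are misattributed. For $\varepsilon\in[0,1]$, define the convex set
$$Z_\varepsilon=\big\{z\ge0:\ \alpha_0+\alpha_1=1,\ s\le\varepsilon\min\{\alpha_0,\alpha_1\}\big\}.$$
In any interval, the numbers of misattributed periods of the two kinds differ by at most $d$. So the profile of $n$ periods is within $O(1/n)$ of $Z_1$. Let $z_t$ be the profile of the periods before $t$.

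For $\xi:A\times Y\to\mathbb R$, put $\xi_{aa'}=\sum_yP_{a'}(y)\xi(a,y)$ and
$$f_\xi(z)=(\alpha_0-s)\xi_{00}+(\alpha_1-s)\xi_{11}+s(\xi_{01}+\xi_{10}).$$
Over $n$ periods with profile $z$, the conditional means of $\xi(a_{t-k'},y_t)$ sum to $nf_\xi(z)+O(1)$. In particular,
$$\ell_t^\xi:=\sum_{i<t}\xi(a_{i-k'},y_i)=tf_\xi(z_t)+o(t).\tag{D.1}$$

**Lemma D.1.** *Let $\varepsilon\in(0,1]$. If $\operatorname{dist}(z_t,Z_\varepsilon)\to0$, then $\operatorname{dist}(z_t,Z_{\varepsilon/2})\to0$.*

Iterating the lemma from $\varepsilon=1$ shows that misattributed periods have frequency zero. For $F\ne F^*$ and $\xi=\log(F^*/F)$, the function $f_\xi$ equals $\sum_a\alpha_aD(P_a\|F_a)$ on $Z_0$. By regularity, this is bounded away from zero. So (D.1) gives $\pi_t(F^*)\to1$. Once $\pi_t(F^*)$ is close to 1, any strategy that starts with the other action is worse than playing $a^*$ forever. This proves the theorem.

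It remains to prove the lemma. A state with $u_F(0)=u_F(1)$ gives the same payoff under all strategies. Deleting such states does not change the optimal strategies, so we assume there are none.

### Step 1: Surviving states are close to the truth

Let $\mathcal F_\varepsilon$ be the set of states $F$ in the support with $f_{\log(F/F^*)}(z)\ge0$ for some $z\in Z_\varepsilon$. By (D.1), the posterior of every other state tends to zero. We claim that
$$\|F_a-P_a\|\le C\varepsilon\Delta\qquad\text{for }F\in\mathcal F_\varepsilon,\ a\in A.\tag{D.2}$$
If the relevant $z$ has $\min_a\alpha_a=0$, regularity forces $F=F^*$. Otherwise, put $G_a=P_a+(s/\alpha_a)(P_{1-a}-P_a)$. The defining inequality and the bound (C.3) give
$$\sum_a\alpha_aD(G_a\|F_a)\le\sum_a\alpha_aD(G_a\|P_a)\le\frac{2\Delta^2}\rho\sum_a\frac{s^2}{\alpha_a}\le\frac{4\varepsilon^2\Delta^2}{\rho}\min_a\alpha_a .$$
Pinsker's inequality and $\|G_a-P_a\|\le\varepsilon\Delta$ yield (D.2).

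### Step 2: Blocks in which two states matter

Divide time into blocks of $n$ periods. Call a block *simple* if, at its start, at most two states have posterior above $\bar\pi$, and these belong to $\mathcal F_\varepsilon$.

**Claim D.2.** *For every $n$ there is $\bar\pi>0$ such that, given any history starting a simple block, the block's profile satisfies*
$$\mathbb E[s]\le\frac\varepsilon2\,\mathbb E[\alpha_a]+O(n^{-1/2})\qquad\text{for }a=0,1 .$$
*The implied constant does not depend on $n$ or on the history.*

*Proof.* By taking $\bar\pi$ small, we make the total posterior of the other states arbitrarily small throughout the block. If the leading states favor the same action, the agent takes it throughout, and the claim holds.

Otherwise, call them $F,F'$ and put $\sigma_a=\max_y|\log(F_a(y)/F'_a(y))|>0$. Label the actions so that $\sigma_1\ge\sigma_0$, and the states so that $F$ favors action 1. Put
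$$w_t=\pi_t(F)\operatorname{osc}(u_F),\qquad w'_t=\pi_t(F')\operatorname{osc}(u_{F'}),\qquad x_t=\sigma_1^{-1}\log(w_t/w'_t).$$

Under any strategy, the subjective laws of $a_{t+i}$ in $F$ and $F'$ differ by at most $i\sigma_1$ in total variation. Suppose $w_t\ge w'_t$. Relative to playing 1 forever, a strategy that starts with 0 then loses at least
$$w_t-w'_t-w'_t\sigma_1/(1-\delta)^2,$$
up to the arbitrarily small contribution of the other states. The same argument applies with the roles reversed. So, with $W=2/(1-\delta)^2$, the agent takes 1 when $x_t>W$ and 0 when $x_t<-W$.

The increments $X_t=x_{t+1}-x_t$ satisfy $|X_t|\le1$, and $\mathbb E_tX_t^2\ge\rho$ when the perceived action is 1. The function $\log(F_a/F'_a)$ has nonnegative mean under $F_a$ and nonpositive mean under $F'_a$. By (D.2), the drift $m_t=\mathbb E_tX_t$ therefore satisfies
$$|m_t|\le C\varepsilon\Delta\ \text{ in correctly attributed periods},\qquad|m_t|\le C\Delta\ \text{ always}.\tag{D.3}$$
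In particular, the total drift over $K$ periods is at most $\sqrt K$ in absolute value.

Let $N_a=n\mathbb E[\alpha_a]$ and $N_\times=2n\mathbb E[s]$. Put $h(x)=e^{-|x|/\sqrt K}$ and
$$\Gamma=\mathbb E\sum_{t\in\text{block}}\mathbf 1\{a_{t-k'}=1\}\,h(x_t).$$
We prove that
$$N_\times\le C\Gamma+O(1),\qquad\Gamma\le C\sqrt K\Delta\,(\varepsilon N_a+N_\times)+O(\sqrt n)\quad\text{for }a=0,1.\tag{D.4}$$
Together these give $N_\times\le\varepsilon N_a+O(\sqrt n)$, which is the claim.

*The first inequality.* Up to $O(1)$, $N_\times/2$ is the expected number of periods with $a_t=1$ and $a_{t+d}=0$. For such a period, $x$ visits $[-W,W]$ during $[t,t+d]$. Let $\tau$ be its first visit from period $t$ on.

On $\{\tau\le t+k'\}$, Chebyshev's inequality gives $|x_{t+k'}|\le W+3\sqrt K$ with conditional probability at least $1/2$. On $\{\tau>t+k'\}$, the exponential maximal inequality for martingales bounds the conditional probability of a visit within $K$ further periods by $Ch(x_{t+k'})$. Hence
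$$\Pr(a_t=1,\ a_{t+d}=0)\le C\,\mathbb E\big[\mathbf 1\{a_t=1\}h(x_{t+k'})\big],$$
and we sum over $t$.

*The second inequality.* We use a discrete form of Tanaka's formula. Let $g_\pm(x)=2(\pm x)^++\sqrt K\,h(x)$. Then $g_+$ is increasing, $g_-$ is decreasing, $|g_\pm'|\le2$, and $g_\pm''=h/\sqrt K$.

Now let $\tau$ be the last period of the block with perceived action 1. If there is none after the first $K$ periods, the sum defining $\Gamma$ is at most $K$. Otherwise $x_{\tau+1}\ge-W-K-1$. For either choice $g=g_\pm$, Taylor's formula gives, on each path,
$$\frac{1}{C\sqrt K}\sum_{t\le\tau}\mathbf 1\{a_{t-k'}=1\}h(x_t)\le g(x_{\tau+1})-g(x_{\rm start})-\sum_{t\le\tau}g'(x_t)m_t+M^*.\tag{D.5}$$
Here $M^*$ is the maximum absolute value over the block of a martingale with bounded increments, so $\mathbb EM^*=O(\sqrt n)$. For $g_-$, the boundary term $g(x_{\tau+1})-g(x_{\rm start})$ is at most $O(1)$.

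For $a=0$, use $g_-$. Consider the periods that are misattributed, have perceived action 0, or have $x_t<-W$. By (D.3), they contribute at most $C\Delta(\varepsilon N_0+N_\times)+O(1)$ to the expected drift term. In the remaining periods $|g_-'(x_t)|\le Ch(x_t)$. These contribute at most $C\Delta\Gamma$, which is absorbed by the left side.

For $a=1$, let $\bar m$ be the common value of $m_t$ in periods whose perceived and effective actions are both 0. All other periods contribute at most $C\Delta(\varepsilon N_1+N_\times)$. Use $g_-$ if $\bar m\le0$ and $g_+$ if $\bar m>0$. In both cases $-g'\bar m\le0$.

It remains to bound the boundary term for $g_+$. It is at most $\sqrt K+2(x_{\tau+1}^+-x_{\rm start}^+)$. If $x_{\tau+1}>W$, consider the last stretch above $W$ within the block. It starts at a value at most $\max\{W+1,x_{\rm start}\}$, and the agent takes action 1 throughout it. By (D.3), the expected boundary term is at most $C\Delta(\varepsilon N_1+N_\times)+O(\sqrt n)$. This proves (D.4). ∎

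### Step 3: Three-way ties

A triple $T\subset\mathcal F_\varepsilon$ is *tied* when all three of its states have posterior above $\bar\pi$. Eventually, every block that is not simple starts with a tie.

Let $V_T$ be the span of the functions $\log(F/F')$ for $F,F'\in T$. For each $\xi\in V_T$, the process $\ell_t^\xi$ is bounded by a constant at the times when $T$ is tied.

The space $V_T$ has dimension two, and its nonzero elements are nonzero at each action. Indeed, a linear dependence at action $a$ would give $F''_a=F_a^{1-\lambda}(F'_a)^\lambda$ for the three states. The total mass of the right side is strictly convex in $\lambda$ and equals 1 at $\lambda=0,1$. So $\lambda\in\{0,1\}$, contrary to regularity.

We need the following observation:
$$f_\xi=0\text{ and }\xi(a,\cdot)\ne0\quad\Longrightarrow\quad\{t:a_{t-k'}=a,\ |\ell_t^\xi|\le L\}\text{ has density zero for every }L.\tag{D.6}$$
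To prove it, note that $\ell_t^\xi=M_t+O(1)$ for a martingale $M_t$ with bounded increments. The function $\xi(a,\cdot)$ is nonzero and has mean zero under $P_a$, so it is nonconstant. Hence $\sqrt{1+M_t^2}$ has nonnegative drift, and this drift is bounded away from zero in the periods listed in (D.6). Since $M_t=o(t)$, those periods have density zero.

Call $T$ *degenerate* if $f_\xi=0$ for some nonzero $\xi\in V_T$. By (D.6), applied to both actions, its ties have density zero.

If $T$ is not degenerate, the functionals $f_\xi$ with $\xi\in V_T$ are exactly those that vanish on a certain line through the origin of $\mathbb R^3$. If this line misses $Z_1$, then (D.1) shows that $T$ is tied only finitely often. Otherwise it meets $Z_1$ in one point $z_T$, and $z_t\to z_T$ along the times when $T$ is tied.

For each of the finitely many points $z=z_T$ outside $Z_{\varepsilon/2}$, choose a linear functional $f^z$ that vanishes at $z$, is positive on $Z_{\varepsilon/2}$, and is nonzero at the other points $z_{T'}\ne z$. It exists by strict separation and a small perturbation. Let $\xi_T\in V_T$ satisfy $f_{\xi_T}=f^{z_T}$.

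Take $n$ so large that the following hold for all these triples:

- the expected increment of $\ell^{\xi_T}$ over a simple block is nonnegative (Claim D.2);
- its one-period drifts have a nonnegative sum over any block with a constant perceived action.

The second property holds because such a block has at most $d$ misattributed periods.

**Claim D.3.** *If $z_T\notin Z_{\varepsilon/2}$, the blocks that start with $T$ tied have density zero.*

*Proof.* Let $V_j$ be the value of $\ell^{\xi_T}$ at the start of block $j$. Let $D_j$ be the conditional mean of $V_{j+1}-V_j$, and $D_j^-$ its negative part. Choose $M$ so that $|V_j|\le M$ whenever block $j$ starts with a tie of a triple $T'$ with $\xi_{T'}=\xi_T$. We first show that, for every $L$,
$$\sum_{j\le J}D_j^-\,\mathbf 1\{M<|V_j|\le L\}=o(J).\tag{D.7}$$

Simple blocks contribute nothing, and degenerate ties contribute $o(J)$. Along ties with $z_{T'}\ne z_T$, (D.1) gives $|V_j|\to\infty$.

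This leaves ties with $z_{T'}=z_T$ and $\xi=\xi_T-\xi_{T'}\ne0$. Here $f_\xi=0$, and $\ell^\xi$ is bounded on the blocks in question. By (D.6), only $o(J)$ of these blocks contain both perceived actions. By the martingale strong law, the conditional probabilities of containing both also sum to $o(J)$ over these blocks. By our choice of $n$, $D_j^-$ is at most a constant times that conditional probability. This proves (D.7).

Since $f_{\xi_T}$ is positive at $(1,0,0)$ and $(0,1,0)$, each action has an outcome at which $\xi_T$ is positive. So for some $c_0>0$, we always have $V_{j+1}-V_j\ge c_0$ with conditional probability at least $\rho^n$. Choose $\lambda$ with $\rho^ne^{\lambda c_0}\ge2$.

Define $\psi(x)=e^{\lambda(x+M)}$ on $[-M,M+c_0]$. To the left, continue it along its tangent until it reaches zero, and then keep it zero. To the right, let its slope decrease linearly to zero over an interval of length $L$, and then keep it constant. Then $\psi$ is bounded, nonnegative and nondecreasing. Its largest slope $S$ does not depend on $L$, and $\psi(x)+Sx^2/(2L)$ is convex.

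When $|V_j|\le M$, the conditional mean increment of $\psi(V_j)$ is at least 1. Otherwise it is at least $-\psi'(V_j)D_j^--C'/L$, where $C'$ does not depend on $L$. The function $\psi'$ has bounded support. Summing and using (D.7), we find that $\{j:|V_j|\le M\}$ has upper density at most $C'/L$. Let $L\to\infty$. ∎

### Step 4: Proof of Lemma D.1

Fix $a$ and $\theta>0$. Let $\Phi_t$ be $t-1$ times the value of $s-\varepsilon\alpha_a/2$ at $z_t$. Take $n$ large enough for Step 3, and so large that the expected increment of $\Phi$ over a simple block is at most $\theta n$.

When $t$ is large and $\Phi_t>\theta t$, no triple with $z_T\in Z_{\varepsilon/2}$ is tied. By Step 3, the blocks that start with any other tie have density zero. Sum the increments of $\Phi$ from the last block start $t_0\le t$ with $\Phi_{t_0}\le\theta t_0$. This gives
$$\Phi_t\le\theta t_0+\theta(t-t_0)+o(t)=\theta t+o(t).$$
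Since $a$ and $\theta$ are arbitrary, $\operatorname{dist}(z_t,Z_{\varepsilon/2})\to0$. ∎
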